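# A Short Convergence Proof for Latent Supervised Clustering Using Joint Convexity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Latent supervised clustering detects subpopulations by fusing subject-specific regression coefficients. Chen, Tran-Dinh, Kosorok, and Liu (2021) compute this estimator by an accelerated method with inexact proximal steps, and give one convergence theorem for the quadratic loss and one for the check loss. In this article, we derive both from a single short induction. The decreasing smoothness parameter is handled by one use of joint convexity, and the proximal error by the triangle inequality. The argument also removes the logarithmic factor from the rate for the logistic surrogate. One term of the published check-loss bound is incorrect when the initial smoothness parameter is large. Our bound holds for every value of this parameter, and implies the published one, with its constants, whenever the parameter is at most one.

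**KEYWORDS:** Accelerated proximal gradient algorithm; Check loss; Homotopy smoothing; Inexact proximal operator; Perspective function

## 1. Introduction

In subgroup analysis, a robust loss and a fusion penalty form a natural pair. The penalty merges subjects with similar effects, and the loss limits the influence of subjects that are merged wrongly. However, both terms are nonsmooth, and the proximal operator of the penalty is usually computed iteratively. Chen et al. (2021) therefore combined acceleration (Beck and Teboulle 2009), smoothing (Nesterov 2005) with a decreasing parameter, and inexact proximal steps. Their main result, Theorem 3.2, gives the rate $O(1/t)$ for the check loss with the Huber surrogate, and $O(\ln t/t)$ with the logistic surrogate. Their Theorem 3.1 gives $O(1/t^2)$ for the quadratic loss.

Two lines of work are closest to these results. For decreasing smoothing with exact steps, Tran-Dinh (2017), Tran-Dinh, Fercoq, and Cevher (2018), and Boţ and Böhm (2019) use convexity in the variable and in the smoothness parameter separately. This leaves remainders involving dual maximizers, which are cancelled by cocoercivity of the gradient. For nonquadratic smoothing, the bound of Tran-Dinh (2017) loses a logarithm. Short analyses of related exact methods are available, but that of Nishioka and Kanno (2023) also loses a logarithm, and the variable-smoothing theorem of Xin and Deng (2026) assumes bounded iterates. For inexact steps with a smooth loss, Schmidt, Le Roux, and Bach (2011) describe the error by an $\epsilon$-subdifferential, solve an implicit recursion to bound the iterates, and then return to the objective values. Our comparison is with these analyses, since the online supplement containing the proofs of Chen et al. (2021) was not available to us.

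This article makes two simplifications. First, we treat the smoothness parameter as one more coordinate of a convex function. Its update is then a convex combination with the same weights that acceleration already uses, so neither duality nor cocoercivity is needed. Second, we treat the square root of the usual energy as a Euclidean norm. The proximal errors then simply add up, with no subdifferential calculus and no separate bound on the iterates. The same argument covers both losses and both surrogates.

The other ingredients are known. The energy and the comparison point come from the standard analysis of FISTA (Beck and Teboulle 2009; Chambolle and Dossal 2015). Joint convexity of the perspective of a convex function is classical (Boyd and Vandenberghe 2004, sec. 3.2.6). Comparing an approximate proximal point with the exact one goes back to Rockafellar (1976), and is used with acceleration by Lin, Mairal, and Harchaoui (2015). Shifting the smoothed gap to make it nonnegative also appears in Nishioka and Kanno (2023). The parameter estimates (S6) below are essentially those of Tran-Dinh, Fercoq, and Cevher (2018).

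Section 2 describes the problem, and Section 3 states the algorithm and its guarantees. Section 4 shows why one published term must be corrected, and Section 5 concludes. Complete proofs are given in the supplementary materials at the end of the article.

## 2. Methodology

Given data $(x_i,z_i,y_i)$, $i=1,\dots,n$, collect the subject-specific coefficients $\beta_i$ and the common coefficient $\gamma$ in a vector $\zeta$. The residuals $r_i(\zeta)=y_i-x_i^T\beta_i-z_i^T\gamma$ form a vector $y-\tilde X\zeta$. For fixed nonnegative $\lambda_n$ and $w_{ij}$, the estimator minimizes

$$
\phi_n(\zeta)=f_n(\zeta)+J_n(\zeta),\qquad f_n(\zeta)=\sum_{i=1}^n\ell(r_i(\zeta)),\qquad J_n(\zeta)=\lambda_n\sum_{i<j}w_{ij}\|\beta_i-\beta_j\|_1 .
$$

Here $\ell$ is the quadratic loss $r^2/2$ or the check loss $\rho(r)=(\kappa-\frac12)r+\frac12|r|$ at a level $\kappa\in(0,1)$. Let $\zeta^*$ be a minimizer, and write $\phi^*=\phi_n(\zeta^*)$ and $L_f=\lambda_{\max}(\tilde X^T\tilde X)>0$.

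For $\eta>0$, the check loss is smoothed to

$$
\rho(r;\eta)=\left(\kappa-\tfrac12\right)r+\tfrac{\eta}{2}\,h(r/\eta),
$$

with one of two choices of $h$:

- *Huber surrogate:* $h(s)=(s^2+1)/2$ for $|s|\le1$ and $h(s)=|s|$ otherwise, with $D_\rho=1/2$.
- *Logistic surrogate:* $h(s)=\ln(e^s+e^{-s})$, with $D_\rho=\ln2$.

The Huber formula displayed by Chen et al. (2021) smooths $|r|$, so we apply it to the term $|r|$ of the check loss, as their logistic formula does. We have also shifted it by a constant so that it lies above the loss. The shift does not affect the algorithm.

## 3. Algorithms

### 3.1. Model Reformulation

For the check loss, put $f_n(\zeta;\eta)=\sum_i\rho(r_i(\zeta);\eta)$ and $B=nD_\rho/2$. For the quadratic loss, only $\eta=1$ is used, and we put $f_n(\zeta;1)=f_n(\zeta)$ and $B=0$. In both cases, define

$$
\Phi(\zeta,\eta)=f_n(\zeta;\eta)+J_n(\zeta).
$$

**Lemma 3.1.** *The functions $f_n(\zeta;\eta)$ and $\Phi(\zeta,\eta)$ are jointly convex in $(\zeta,\eta)$, the gradient of $f_n(\cdot\,;\eta)$ is $L_f/\eta$-Lipschitz, and*

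$$
\phi_n(\zeta)\le\Phi(\zeta,\eta)\le\phi_n(\zeta)+B\eta. \tag{1}
$$

### 3.2. The Algorithm and Its Convergence Properties

**Algorithm 1** (Chen et al. 2021). Choose $\zeta^{(0)}$, and set $\hat\zeta^{(0)}=\zeta^{(0)}$ and $\tau_0=1$. For the check loss, choose $\eta_1>0$. For the quadratic loss, set $\eta_t\equiv1$. Repeat the following for $t=0,1,\dots$

*Step 1.* With $\alpha_t=\eta_{t+1}/L_f$, form the proximal objective

$$
Q_t(\zeta)=f_n(\hat\zeta^{(t)};\eta_{t+1})+\nabla f_n(\hat\zeta^{(t)};\eta_{t+1})^T(\zeta-\hat\zeta^{(t)})+\frac{\|\zeta-\hat\zeta^{(t)}\|^2}{2\alpha_t}+J_n(\zeta),
$$

and take any $\zeta^{(t+1)}$ such that

$$
Q_t(\zeta^{(t+1)})\le\min Q_t+\epsilon_t. \tag{2}
$$

*Step 2.* For the quadratic loss, set $\tau_{t+1}=\frac12\big(1+\sqrt{1+4\tau_t^2}\big)$. For the check loss, define $\tau_{t+1}>1$ and $\eta_{t+2}$ by

$$
\frac{\tau_{t+1}^2(\tau_{t+1}-1)}{\tau_{t+1}+1}=\tau_t^2,\qquad \eta_{t+2}=\frac{\tau_{t+1}}{\tau_{t+1}+1}\,\eta_{t+1}. \tag{3}
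$$

*Step 3.* Set $\hat\zeta^{(t+1)}=\zeta^{(t+1)}+\dfrac{\tau_t-1}{\tau_{t+1}}\big(\zeta^{(t+1)}-\zeta^{(t)}\big)$.

Condition (2) is condition (7) of Chen et al. (2021), with the quadratic coefficient written to match the step size under either loss. Their algorithm also permits restarts, without specifying a rule. The bounds below concern a run without restarts, and apply afresh from any restart point.

Let $R=\|\zeta^{(0)}-\zeta^*\|$ and $A_t=2\alpha_t\tau_t^2$. Both theorems follow from the next estimate.

**Lemma 3.2.** *For either loss, any accuracies $\epsilon_j\ge0$, and every $t\ge0$,*

$$
A_t\big(\phi_n(\zeta^{(t+1)})-\phi^*\big)\le(M_t+S_t)^2, \tag{4}
$$

*where*

$$
M_t=\Big(R^2+\sum_{j=0}^{t}b_j\Big)^{1/2},\qquad b_j=2B\alpha_j\eta_{j+1}+A_j\epsilon_j,\qquad S_t=\sum_{j=0}^{t-1}\sqrt{A_j\epsilon_j}.
$$

#### 3.2.1. Convergence for the Quadratic Loss

**Theorem 3.1.** *For the quadratic loss and every $t\ge1$,*

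$$
\phi_n(\zeta^{(t)})-\phi^*\le\frac{2L_f}{(t+1)^2}(R+R_t)^2, \tag{5}
$$

*where*

$$
R_t=\sqrt{\frac2{L_f}}\left(\sum_{j=0}^{t-1}(j+1)\sqrt{\epsilon_j}+\Big(\sum_{j=0}^{t-1}(j+1)^2\epsilon_j\Big)^{1/2}\right).
$$

*If $\epsilon_j=c/(j+1)^5$, the gap is at most $\varepsilon$ for all $t\ge1$ with $t\ge\lfloor(\sqrt{2L_f}\,R+10\sqrt c)/\sqrt\varepsilon\rfloor$.*

This implies Theorem 3.1 of Chen et al. (2021), which has a factor 2 on the first sum and $10\sqrt{2c}$ in place of $10\sqrt c$.

#### 3.2.2. Convergence for the Check Loss

**Theorem 3.2.** *Consider the check loss with either surrogate. Let $\eta_1>0$, $c\ge0$, and $\epsilon_j=c/(j+1)^4$. Then for every $t\ge0$,*

$$
\phi_n(\zeta^{(t+1)})-\phi^*\le\frac{T}{t+1},\qquad T=\frac{L_fR^2}{2\eta_1}+2n\eta_1D_\rho+\frac{1.9\sqrt{cL_f}}{\sqrt{\eta_1}}R+\frac{35c}{2}. \tag{6}
$$

*In particular, $\lceil T/\varepsilon\rceil$ iterations give accuracy $\varepsilon$.*

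*Remark 1.* Inequality (11) of Chen et al. (2021) has $35c/(2\eta_1)+\Gamma_t$ in place of $35c/2$. There, $\Gamma_t=0$ for the Huber surrogate, and $\Gamma_t=D_\rho(1+4\eta_1\ln(t+1))/2$ for the logistic surrogate. Thus (6) implies their inequality for all $\eta_1\le1$, including their suggested value $1/n$. It implies their iteration complexities for every $\eta_1>0$, and removes the logarithm. For $\eta_1>1$ we do not claim their inequality as printed, because Section 4 shows that it can fail.

## 4. Numerical Analysis

The following example shows that the term $35c/(2\eta_1)$ cannot be kept for all $\eta_1$.

*Example 1. Two subjects with intercepts only.* Take $n=2$, $\tilde X=I_2$, $y=0$, $\kappa=1/2$, and $J_n(\zeta)=|\beta_1-\beta_2|$. Start at $\zeta^{(0)}=\zeta^*=0$. For either surrogate,

$$
Q_0(\zeta)-\min Q_0=\frac{\|\zeta\|^2}{2\eta_1}+|\beta_1-\beta_2|.
$$

Hence $\zeta^{(1)}=\sqrt{c\eta_1}\,(1,1)^T$ satisfies (2) with $\epsilon_0=c$, and its objective gap is $\sqrt{c\eta_1}$. For $\eta_1=400$ and $c=10^4$, the gap is $2000$. The published bound at $t=0$ is at most $1600\ln2+437.5+\frac12\ln2<1550$.

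## 5. Discussion

In this article, we show that decreasing smoothing and inexact proximal steps each add only a few lines to the standard analysis of acceleration. The proof uses the objective only through Lemma 3.1 and the convexity of $J_n$. Theorem 3.2 therefore holds for any finite convex penalty and any smoothing with the properties in that lemma, provided a minimizer exists, with $4\eta_1B$ in place of $2n\eta_1D_\rho$. The fusion weights are fixed here, as in the original theorems. A guarantee for weights that are updated during the run would be a useful extension.

## Supplementary Materials

### S.1. Proof of Lemma 3.1

The quadratic case is immediate. For the check loss, $h'(s)$ is either $\max\{-1,\min\{s,1\}\}$ or $\tanh s$. Both are nondecreasing and 1-Lipschitz, so $h$ is convex, and the chain rule gives the gradient bound.

Being convex, $h$ is a supremum of affine functions $as+b$. Then $\eta h(r/\eta)$ is the supremum of the linear functions $ar+b\eta$, which gives joint convexity.

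Finally, $h(s)-|s|$ equals $\frac12(1-|s|)_+^2$ or $\ln(1+e^{-2|s|})$. It lies in $[0,D_\rho]$, which gives (1). ∎

### S.2. Proof of Lemma 3.2

Put $A_{-1}=\Delta_0=0$. For $t\ge1$, let $\Delta_t=\Phi(\zeta^{(t)},\eta_t)-\phi^*$, so that $\Delta_t\ge\phi_n(\zeta^{(t)})-\phi^*\ge0$ by (1). Define

$$
v_t=\Big(1-\frac1{\tau_t}\Big)\zeta^{(t)}+\frac1{\tau_t}\zeta^*,\qquad u_t=\tau_t(\hat\zeta^{(t)}-v_t),\qquad E_t=\big(A_{t-1}\Delta_t+\|u_t\|^2\big)^{1/2}.
$$

Then $E_0=R$. Steps 2 and 3 give, respectively,

$$
A_t\Big(1-\frac1{\tau_t}\Big)=A_{t-1},\qquad u_{t+1}=\tau_t(\zeta^{(t+1)}-v_t). \tag{S1}
$$

*Smoothing.* For the check loss and $t\ge1$, we have $\eta_t=(1+1/\tau_t)\eta_{t+1}$. Consequently,

$$
(v_t,\eta_{t+1})=\Big(1-\frac1{\tau_t}\Big)\big(\zeta^{(t)},\eta_t\big)+\frac1{\tau_t}\Big(\zeta^*,\frac{\eta_{t+1}}{\tau_t}\Big).
$$

Joint convexity and (1) yield

$$
\Phi(v_t,\eta_{t+1})-\phi^*\le\Big(1-\frac1{\tau_t}\Big)\Delta_t+\frac{B\eta_{t+1}}{\tau_t^2}. \tag{S2}
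$$

For $t=0$, inequality (S2) is (1) at $\zeta^*$. For the quadratic loss, it is ordinary convexity.

*The proximal step.* Let $\bar\zeta$ minimize $Q_t$. The Lipschitz gradient and convexity of $f_n(\cdot\,;\eta_{t+1})$ give, for all $\zeta$,

$$
\Phi(\zeta,\eta_{t+1})\le Q_t(\zeta)\le\Phi(\zeta,\eta_{t+1})+\frac{\|\zeta-\hat\zeta^{(t)}\|^2}{2\alpha_t}. \tag{S3}
$$

Since $Q_t$ is $1/\alpha_t$-strongly convex, (2) gives, for all $\zeta$,

$$
Q_t(\zeta^{(t+1)})+\frac{\|\zeta-\bar\zeta\|^2}{2\alpha_t}\le Q_t(\zeta)+\epsilon_t. \tag{S4}
$$

Take $\zeta=v_t$ in (S4), and apply (S3) on both sides. Subtract $\phi^*$, multiply by $A_t=2\alpha_t\tau_t^2$, and use (S2) and (S1). The result is

$$
A_t\Delta_{t+1}+\|\tau_t(\bar\zeta-v_t)\|^2\le E_t^2+b_t. \tag{S5}
$$

Taking $\zeta=\zeta^{(t+1)}$ in (S4) instead gives $\tau_t\|\zeta^{(t+1)}-\bar\zeta\|\le\sqrt{A_t\epsilon_t}$. By (S1), $u_{t+1}$ is thus within $\sqrt{A_t\epsilon_t}$ of $\tau_t(\bar\zeta-v_t)$. Since $E_{t+1}$ is the Euclidean norm of $(\sqrt{A_t\Delta_{t+1}},u_{t+1})$, the triangle inequality and (S5) give

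$$
E_{t+1}\le\sqrt{E_t^2+b_t}+\sqrt{A_t\epsilon_t}.
$$

*Induction.* We claim that $E_t^2+b_t\le(M_t+S_t)^2$. Equality holds at $t=0$. If the claim holds at $t$, then $E_{t+1}\le M_t+S_{t+1}$. Since $M_{t+1}^2=M_t^2+b_{t+1}$,

$$
E_{t+1}^2+b_{t+1}\le M_{t+1}^2+2M_tS_{t+1}+S_{t+1}^2\le(M_{t+1}+S_{t+1})^2.
$$

The claim and (S5) prove (4). ∎

### S.3. Proof of Theorem 3.1

Step 2 gives $\frac12\le\tau_{j+1}-\tau_j\le1$, so $(j+2)/2\le\tau_j\le j+1$. Therefore,

$$
A_{t-1}\ge\frac{(t+1)^2}{2L_f},\qquad A_j\le\frac{2(j+1)^2}{L_f}.
$$

As $B=0$, we obtain $M_{t-1}+S_{t-1}\le R+R_t$, and (4) at index $t-1$ gives (5).

If $\epsilon_j=c/(j+1)^5$, the bounds $\sum k^{-3/2}\le3$ and $\sum k^{-3}\le4$ give $\sqrt{2L_f}\,R_t\le10\sqrt c$. The iteration count follows. ∎

### S.4. Proof of Theorem 3.2

*The rate.* By (3), $\tau_{t-1}^2\ge(\tau_t-1)^2$, so $\tau_t\le\tau_{t-1}+1$. With (3) and (S1), this gives

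$$
\tau_t\le t+1,\qquad \eta_{t+1}\le\frac{2\eta_1}{t+2},\qquad \frac{A_{t+1}}{A_t}=\frac{\tau_{t+1}}{\tau_{t+1}-1}\ge\frac{t+2}{t+1}. \tag{S6}
$$

Hence $m_t=A_t/((t+1)A_0)$ is nondecreasing, with $m_0=1$. Define nonnegative $U,V,W$, and $\sigma_t$ by

$$
U^2=\frac{L_fR^2}{2\eta_1},\qquad V^2=\frac43(n\eta_1D_\rho+c),\qquad W^2=U^2+V^2,\qquad\sigma_t=\sum_{k=1}^tk^{-3/2}.
$$

We have $A_0=2\eta_1/L_f$, and (S6) gives $A_{k-1}/A_0\le2k^2/(k+1)$. Thus

$$
\frac{M_t^2}{A_0}\le U^2+n\eta_1D_\rho\sum_{k\ge1}\frac2{(k+1)^2}+c\sum_{k\ge1}\frac2{k^2(k+1)}\le W^2,
$$

because both series equal $\pi^2/3-2<4/3$. Monotonicity of $m_t$ gives $S_t\le\sigma_t\sqrt{A_0m_tc}$. Substituting in (4),

$$
(t+1)\big(\phi_n(\zeta^{(t+1)})-\phi^*\big)\le\big(m_t^{-1/2}W+\sigma_t\sqrt c\big)^2. \tag{S7}
$$

The right side is at most $(W+3\sqrt c)^2$, which proves the rate $O(1/t)$ for both surrogates.

*The constants.* It remains to check that the right side of (S7) is at most $T$. Using $1.9\sqrt2\ge\frac83$, $\frac12V^2\ge\frac83V\sqrt c-\frac{32}9c$, and $U+V\ge W$, we find

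$$
T=W^2+\tfrac12V^2+1.9\sqrt2\,U\sqrt c+\tfrac{31}2c\ \ge\ \big(W+\tfrac43\sqrt c\big)^2+10c.
$$

By the Cauchy–Schwarz inequality, for any $\theta$ and $\sigma$,

$$
(\theta W+\sigma\sqrt c)^2\le K\,T,\qquad K=\theta^2+\tfrac1{10}\big(\sigma-\tfrac43\theta\big)^2.
$$

It therefore suffices to find $\theta\ge m_t^{-1/2}$ and $\sigma\ge\sigma_t$ with $K\le1$. The following choices work.

| Range | $\theta$ | $\sigma$ | $K$ |
|---|---|---|---|
| $t=0$ | $1$ | $4/3$ | $1$ |
| $1\le t\le8$ | $0.97$ | $2$ | $<0.991$ |
| $t\ge9$ | $0.89$ | $2.62$ | $<0.998$ |

The values of $\sigma$ are valid because $\sigma_8=1.926\ldots$ and $\sum_{k\ge1}k^{-3/2}=2.612\ldots$. For $\theta$, note that $\tau^2(\tau-1)/(\tau+1)$ increases on $[1,\infty)$. Substitution in (3) then shows successively that $\tau_1<1.84$, $\tau_2<2.72$, and $\tau_3<3.62$. Hence $\tau_j<j+0.62$ for all $j\ge3$. Since $(t+1)m_t=\prod_{j=1}^t\tau_j/(\tau_j-1)$,

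$$
m_1>\frac12\cdot\frac{1.84}{0.84}>0.97^{-2},\qquad m_9>\frac1{10}\cdot\frac{1.84}{0.84}\cdot\frac{2.72}{1.72}\cdot\frac{9.62}{2.62}>1.27>0.89^{-2}.
$$

As $m_t$ is nondecreasing, this verifies the table and proves (6). ∎
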